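\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The weak recovery threshold\\ of the aggregate similarity matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study community detection in a multilayer hypergraph stochastic block model when only the aggregate similarity matrix is observed, and the layers are so numerous that hyperedges overlap heavily. Assuming that a positive fraction of the weight comes from ordinary edges, we prove that this matrix has the same asymptotic mutual information with the communities as two Gaussian matrices. One matches its mean and covariance, and the other accounts for its triangles. When the higher-order layers are on balance assortative, we compute the mutual information and find the sharp threshold for weak recovery in closed form. The threshold is not determined by the expected matrix. Even if the layers cancel exactly in expectation, communities can remain detectable however many layers are aggregated, and we determine when this happens.

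\medskip\noindent\textbf{Keywords:} hypergraph SBM, multilayer, similarity matrix, weak recovery, mutual information, universality

\noindent\textbf{MSC2020:} 05C65, 05C80, 62B10, 62H30, 94A17
\end{abstract}

\section{Introduction}

Records of group interactions are often available only as pairwise counts, accumulated over many sources or time periods. Groups of different sizes may relate to the underlying communities in opposite ways, as in the following examples.
\begin{enumerate}
\item \textbf{Co-authorship}: Large teams form within a discipline, while two-person projects pair complementary skills. Each year and team size gives a layer, and a database reports the number of joint papers for each pair of researchers.
\item \textbf{Workplace contacts}: Meetings take place within departments, while one-to-one calls coordinate work between them. A log stores how often each pair of employees has been in contact.
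\end{enumerate}
In both cases the average count within communities can equal the average count between them. We ask how much information the counts then retain.

We use the model of Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAKL}, with Poisson instead of Bernoulli hyperedge multiplicities. Let $N$ be even, and let $\sigma$ be uniform on the vectors in $\{\pm1\}^N$ with zero sum. There are $M=M(N)$ layers. Layer $m$ has hyperedge size $2\le d_m\le D$, where $D$ is fixed. Given $\sigma$, each node set $e$ of size $d_m$ occurs in layer $m$ an independent Poisson number of times, with a mean that depends only on $N$, $m$ and $|\sum_{i\in e}\sigma_i|$. The total multiplicity $A_e$ of $e$ over all layers is then Poisson, and we denote its mean by $\nu_e$. We observe the zero-diagonal \emph{aggregate similarity matrix}
\[
W_{ij}=\sum_{e\ni i,j}A_e .
\]
A possibly randomized estimate $\hat\sigma(W)\in\{\pm1\}^N$ achieves \emph{weak recovery} if
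\[
\liminf_{N\to\infty}\ \E\,|\hat\sigma\cdot\sigma|/N>0 .
\]

With few sparse layers, hyperedges are visible in $W$ as cliques. With many layers they overlap, and the likelihood of $W$ is a sum over all clique decompositions of a multigraph. In this work we find the threshold for weak recovery in the latter regime.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the results and Section~\ref{sec:num} evaluates them in examples. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:concl} lists what remains open.

\section{Related work}\label{sec:related}

Exact recovery from the similarity matrix by semidefinite programming was studied by Kim, Bandeira and Goemans \cite{KBG} and by Gaudio and Joshi \cite{GJ}. The multilayer version \cite{AAKL} gives a sufficient condition for fixed $M$ and nonzero assortativity, and asks about necessary conditions and growing $M$. For an observed hypergraph, see \cite{DW} for exact recovery and \cite{SZ,GP,FSZ} for weak recovery. In particular, \cite{FSZ} attains the Kesten--Stigum bound in sparse non-uniform models.

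Bresler, Guo and Polyanskiy \cite{BGP} showed that a uniform hypergraph of logarithmic degree can be reconstructed from $W$, so that no information is lost. For $d$-uniform hypergraphs, reconstruction breaks down at degree $N^{(d-1)/(d+1)}$ \cite{BGPY}. Reconstruction with several sizes is considered in \cite{MG}. Our degrees lie above these thresholds.

Chodrow, Veldt and Benson \cite{CVB} observed that methods based on pairwise projections suffer when different sizes have opposite assortativity. Lei and Lin \cite{LL} avoid cancellation between graph layers by squaring each layer, which requires observing the layers separately. Paul, Milenkovic and Chen \cite{PMC} bound the error of triangle-based spectral clustering in sparse superpositions of edges and triangles. The statistical role of signed triangles is known from \cite{BDER}, and unions of random cliques are compared with independent-edge graphs in \cite{BBN}.

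For graph block models of growing degree, Deshpande, Abbe and Montanari \cite{DAM} computed the mutual information by comparison with a spiked Gaussian matrix; see also \cite{LM}. We follow this plan, and evaluate our Gaussian model using a theorem of Chen, Mourrat and Xia \cite{CMX}. The main differences from earlier work are these:
\begin{enumerate}
\item We obtain matching upper and lower bounds for $W$ itself, without reconstructing the hypergraph and with no upper limit on $M$.
\item The entries of $W$ are dependent given $\sigma$, and the dependence changes the answer at leading order. We replace entrywise comparison by an interpolation in the number of layers.
\item The results cover zero assortativity, where $\E[W\mid\sigma]$ does not depend on $\sigma$.
\end{enumerate}

\section{Main results}\label{sec:main}

For a node set $V$, let $\Lambda_V=\sum_{e\supseteq V}\nu_e$ be the expected number of hyperedges that contain it. By symmetry there are numbers $w,\xi,\kappa,\zeta$ such that, for distinct $i,j,k$,
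\begin{equation}\label{eq:param}
\Lambda_{ij}=w(1+\xi\sigma_i\sigma_j),\qquad
\Lambda_{ijk}=\frac wN c_{ijk},\qquad
c_{ijk}=\kappa+\zeta(\sigma_i\sigma_j+\sigma_i\sigma_k+\sigma_j\sigma_k).
\end{equation}
Here $\xi$ is a normalized form of the assortativity of \cite{AAKL}. Suppose that layer $m$ contributes $w_m(1+\xi_m\sigma_i\sigma_j)$ to $\Lambda_{ij}$. Summing $\Lambda_{ijk}$ over $k$ shows that, up to $O(1/N)$,
\begin{equation}\label{eq:layers}
\xi=\sum_m\frac{w_m}{w}\xi_m,\qquad
\kappa=\sum_m\frac{w_m}{w}(d_m-2),\qquad
\zeta=\sum_m\frac{w_m}{w}(d_m-2)\xi_m .
\end{equation}
Thus $\zeta$ measures the assortativity of the higher-order layers. In a non-uniform model it need not vanish when $\xi$ does. We further define
\[
\theta=\xi\sqrt{Nw},\qquad \lambda=\frac{\zeta^2}{w},\qquad
\rho=\frac{\zeta^2}{1+\kappa},\qquad v=\zeta-\rho .
\]

\begin{assumption}
There is a constant $c_0>0$ such that $\nu_e\ge c_0w$ whenever $|e|=2$. We have $w\ge N^{-\delta}$, where $\delta=\delta(D)>0$ is a small constant. The parameters $\theta,\lambda,\kappa,\zeta$ have finite limits, denoted by the same letters.
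\end{assumption}

When each layer has logarithmic degree, as in \cite{AAKL}, $w$ is of order $M\log N/N$. The second condition then holds for all $M\ge N^{1-\delta}$. Our threshold is expressed through the quantity
\begin{equation}\label{eq:K}
K=\theta^2\,\frac{1+\zeta+\rho}{1-\zeta-\rho}+\lambda+\zeta^2+2\rho+\rho^2 ,
\end{equation}
with $K=\infty$ if $\zeta+\rho\ge1$.

\begin{theorem}\label{thm:main}
Suppose that Assumption A holds and that the limit $\zeta$ is nonnegative. If $K>1$, a sample from the posterior law of $\sigma$ given $W$ achieves weak recovery. If $K<1$, then $\E|\hat\sigma\cdot\sigma|/N\to0$ for every estimate $\hat\sigma(W)$.
\end{theorem}

For graphs, $K=\theta^2$ is the usual Kesten--Stigum parameter. The other terms have three sources. Triangles of $W$ give $\lambda$. The excess variance of the signed degrees $\sigma_i(W\sigma)_i$ gives $\zeta^2$. The correlation of signed degrees with ordinary degrees gives the terms in $\rho$.

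Theorem~\ref{thm:main} rests on a Gaussian equivalence that holds for either sign of $\zeta$. Given $\sigma$, let $Y^\circ$ be the Gaussian vector indexed by node pairs with means $\theta\sigma_i\sigma_j/\sqrt N$, unit variances, and covariance $\Lambda_{a\cup b}/w$ between distinct pairs $a$ and $b$. For $s\ge0$, let
\[
G^s_{ij}=\sqrt{s/N}\,\sigma_i\sigma_j+Z_{ij},\qquad i<j .
\]
Throughout, $Z$ denotes fresh independent standard Gaussian noise, and $I(\cdot\,;\cdot)$ is mutual information.

\begin{theorem}\label{thm:gauss}
Under Assumption A, for every $s\ge0$,
\[
I(\sigma;W,G^s)=I(\sigma;Y^\circ,G^{s+\lambda})+o(N).
\]
\end{theorem}

To state the limit, let $\zeta\ge0$. Since $\Lambda_{ijk}\ge0$, we have $\kappa\ge\zeta$ and hence $v\ge0$. Let $\mu\sim\mathcal N(0,\rho)$. For a $2\times2$ matrix $S\succeq0$, put
\[
\gamma_0=S_{11}+2\mu S_{12}+\mu^2S_{22},\qquad
\gamma=\gamma_0-\frac{v(S_{12}+\mu S_{22})^2}{1+vS_{22}},
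\]
\[
\psi(S)=\E\Big[\tfrac12\big(\gamma_0+vS_{22}-\log(1+vS_{22})\big)-\gamma+\log\cosh(\gamma+\sqrt\gamma Z)\Big].
\]
With $B=\left(\begin{smallmatrix}\theta&1\\1&0\end{smallmatrix}\right)$ and $Q\cdot S=\tr(QS)$, define
\[
\cH(Q)=\tfrac14\tr(BQBQ)+\tfrac14\lambda Q_{11}^2,\qquad
\Phi=\sup_{Q\succeq0}\ \inf_{S\succeq0}\big\{\psi(S)-\tfrac12Q\cdot S+\cH(Q)\big\}.
\]

\begin{theorem}\label{thm:mi}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\frac1N I(\sigma;W)\to\cI_0-\Phi,\qquad
\cI_0=\frac{\theta^2+\lambda}{4}+\frac{\zeta-\log(1+v)}{2}.
\]
The same holds for $I(\sigma;W,G^s)$ with $\lambda+s$ in place of $\lambda$.
\end{theorem}

The next proposition, with the last example of Section~\ref{sec:num}, shows that the sign condition in Theorem~\ref{thm:main} cannot be dropped.

\begin{proposition}\label{prop:neg}
Under Assumption A, weak recovery is possible if $\zeta-\log(1+\zeta)>\log4$, and in particular if $\zeta\le-0.9$.
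\end{proposition}

\begin{remark}
If the first two conditions of Assumption A hold but $\theta^2+\lambda\to\infty$, weak recovery is possible. Indeed, one can add independent Poisson noise to the entries until $\theta^2+\lambda=2$. This sends $\zeta$ to zero, and Theorem~\ref{thm:main} applies along subsequences.
\end{remark}

\section{Numerical illustrations}\label{sec:num}

Let a fraction $p<1/2$ of the weight $w$ come from hyperedges of size $d$ that lie within a community. Let the rest come from disassortative graph layers, chosen so that $\xi=0$. By \eqref{eq:layers}, $\kappa=\zeta=(d-2)p$ in the limit, and $K=\zeta^2/w+K_\infty$ with $K_\infty=\zeta^2+2\rho+\rho^2$. Table~\ref{tab} evaluates this formula.

\begin{table}[ht]
\centering
\caption{Thresholds at zero assortativity, computed from \eqref{eq:K}.}\label{tab}
\medskip
\begin{tabular}{ccccl}
\toprule
$d$&$p$&$\zeta$&$K_\infty$&Range in which $K>1$\\
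\midrule
3&0.4&0.4&0.402&$w<0.267$\\
4&0.3&0.6&0.861&$w<2.583$\\
4&0.4&0.8&1.478&every $w$, including $w\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

In the first two rows, aggregating more layers of the same kind erases the communities at a sharp value of $w$. In the third row it never does. The boundary between these behaviours is $\zeta\approx0.650$.

For an example with $\zeta<0$, let a fraction $0.9\cdot39/38$ of the weight come from hyperedges with 20 nodes in each community. These have $\xi_m\to-1/39$. Let graph layers supply the remaining weight so that $\xi=0$, and let $w\to\infty$. Then $\zeta=-0.9$ and \eqref{eq:K} gives $K<0.86$, yet weak recovery is possible by Proposition~\ref{prop:neg}.

\section{Analysis of the model}\label{sec:analysis}

Sections~\ref{sec:ops} and~\ref{sec:deriv} express the derivative of the mutual information with respect to the rates as a posterior covariance. Section~\ref{sec:cov} evaluates this covariance, and Section~\ref{sec:equiv} deduces Theorem~\ref{thm:gauss}. Sections~\ref{sec:gauss} and~\ref{sec:pos} solve the Gaussian model. Section~\ref{sec:proof} returns from mutual information to weak recovery.

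Put $\eta=(Nw)^{-1/2}$, so that $\xi=\theta\eta$. We write $x\lesssim y$ if $x\le((1+1/w)\log N)^Cy$ for large $N$, with $C=C(D)$. We choose $\delta$ so that each such factor appearing below is at most $N^{1/8}$. The symbol $\tilde O(y)$ denotes a quantity whose $L^2$ norm is $\lesssim y$. These estimates are uniform over $w\ge N^{-\delta}$, for fixed $c_0$ and bounded $\theta$.

Any pair inside a set $e$ lies in at least a constant times $N^{|e|-2}$ sets with the same rate as $e$. Since $\Lambda_{ij}\le2w$, it follows that
\begin{equation}\label{eq:rate}
\Lambda_V\le CwN^{2-|V|},\qquad \Lambda_V=0\ \text{ for }|V|>D.
\end{equation}
For a set $F$ of pairs, $\Lambda_F$ means $\Lambda_V$, where $V$ is the set of nodes covered by $F$. We write $\bar W_a=W_a-\Lambda_a$ and $\hat W_a=W_a-w$ for a pair $a$, and we identify arrays indexed by pairs with symmetric zero-diagonal matrices. The adjacency matrix of the clique on $e$ is $E_e$.

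\subsection{Difference operators}\label{sec:ops}

Let $y_af(W)=f(W+E_a)-f(W)$. For a multiset $H$ of pairs, let $y^H=\prod_{a\in H}y_a$. We consider polynomials $P=\sum_Hb_Hy^H$ whose degree is bounded in terms of $D$ and whose coefficients may depend on $\sigma$. Put $\|P\|^2=\sum_Hb_H^2w^{-|H|}$. In this subsection, expectations are conditional on $\sigma$.

\begin{lemma}\label{lem:rep}
There is a function $[P]$ of $(\sigma,W)$, linear in $P$ and of polynomial growth in $W$, such that $\E\,Pf(W)=\E\big([P]f(W)\big)$ for every $f$ of polynomial growth. Moreover, $\|[P]\|_{L^4}\lesssim\|P\|$.
\end{lemma}

\begin{proof}
If $A$ is Poisson with mean $\nu$, the $r$-th forward difference satisfies $\E\Delta^rf(A)=\E f(A)C_r(A)$ for a Charlier polynomial $C_r$. For $r\ge1$ it is centred, and its $L^4$ norm is $O(\nu^{-r/2}+\nu^{-r})$. Increasing $A_a$ by one adds $E_a$ to $W$, so we may take
\[
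[P]=\E\Big[\sum_Hb_H\prod_aC_{H_a}(A_a)\,\Big|\,\sigma,W\Big],
\]
where $H_a$ is the multiplicity of $a$ in $H$. Polynomial growth follows from $A_a\le W_a$.

Order the pairs and group the inner sum by the last pair of $H$. This gives martingale differences $X_a$, and the Burkholder and Minkowski inequalities give $\|\sum X_a\|_{L^4}^2\le C\sum\|X_a\|_{L^4}^2$. Induction on the degree, with $\nu_a\ge c_0w$, proves the bound.
\end{proof}

We use the following node variables:
\[
x_i=\frac1N\sum_{k\ne i}[y_{ik}],\quad
x_i'=\frac1N\sum_{k\ne i}\sigma_i\sigma_k[y_{ik}],\quad
f_i=\kappa x_i+\zeta x_i',\quad
g_i=\zeta(x_i+x_i')+\frac\xi2 .
\]
Since $C_1(A)=A/\nu-1$, the second and fourth moments of Poisson sums give
\begin{equation}\label{eq:node}
\|f_i\|_{L^4}+\|g_i\|_{L^4}\le C\eta,\qquad
\Big\|\sum_i\sigma_ig_i\Big\|_{L^2}\le C\eta\sqrt N .
\end{equation}

\begin{lemma}\label{lem:replace}
For $i\ne j$ and bounded coefficients $b_k$,
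\begin{align}
x_i+f_i&=\frac1{Nw}\sum_k\hat W_{ik}+\tilde O(\eta/\sqrt N),\label{eq:degree}\\
\frac1N\sum_{k\ne i,j}b_k[y_{ik}y_{jk}]&=\frac1{Nw^2}\sum_{k\ne i,j}b_k\hat W_{ik}\hat W_{jk}+\tilde O(\eta^2).\label{eq:wedge}
\end{align}
\end{lemma}

\begin{proof}
The shift by $E_e$ is the operator $\prod_{a\subseteq e}(1+y_a)$. The Poisson identity $\E A_ef(W)=\nu_e\E f(W+E_e)$ therefore shows that $\cD_a=\sum_{F\ne\emptyset}\Lambda_{F\cup\{a\}}y^F$ satisfies $[\cD_a]=\bar W_a$. Applying the identity twice gives
\begin{equation}\label{eq:twice}
[\cD_{ik}\cD_{jk}]=\bar W_{ik}\bar W_{jk}-\E[W_{ijk}\mid\sigma,W],\qquad W_{ijk}=\sum_{e\ni i,j,k}A_e .
\end{equation}

In $(Nw)^{-1}\sum_{j\ne i}\cD_{ij}$, the coefficient of $y_{ik}$ is $N^{-1}(1+\kappa+\zeta\sigma_i\sigma_k+O(|\xi|+1/N))$, by \eqref{eq:param}. Every other $F$ covers $h\ge2$ nodes besides $i$ and has coefficient $O(N^{-h})$. There are $O(N^h)$ such $F$, so together they have squared norm $\lesssim N^{-2}w^{-1}$. Lemma~\ref{lem:rep} and $\sum_k(\hat W_{ik}-\bar W_{ik})=-w\xi$ give \eqref{eq:degree}.

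Next expand $(Nw^2)^{-1}\sum_kb_k\cD_{ik}\cD_{jk}$ into terms indexed by $(k,F_1,F_2)$. Let $t$ be the number of nodes of $F_1$ outside $\{i,k\}$ plus the number of nodes of $F_2$ outside $\{j,k\}$. Let $r=1$ if $F_1\cup F_2$ covers $k$, and $r=0$ otherwise. By \eqref{eq:rate}, the coefficient of the term is $O(N^{-1-t})$. For fixed $(r,t)$ there are $O(N^{r+t})$ possible monomials, and each arises from $O(N^{1-r})$ terms. Their total squared norm is thus $\lesssim N^{-r-t}w^{-2}$.

If $r=0$, each of $F_1,F_2$ contributes to $t$. Hence $r+t\ge2$ unless $F_1=\{ik\}$ and $F_2=\{jk\}$, and these remaining terms sum to $N^{-1}\sum_kb_k(1+O(|\xi|))y_{ik}y_{jk}$. The expanded operator therefore differs from $N^{-1}\sum_kb_ky_{ik}y_{jk}$ by norm $\lesssim\eta^2$.

Now apply \eqref{eq:twice}. Its last term contributes $\tilde O(\eta^2)$, because $\sum_kW_{ijk}\le DW_{ij}$. Replacing $\bar W$ by $\hat W$ costs $O\big((w|\xi|\sqrt{Nw}+Nw^2\xi^2)/(Nw^2)\big)=O(\eta^2)$ in $L^2$.
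\end{proof}

\subsection{The derivative of the mutual information}\label{sec:deriv}

The Poisson identity also gives $\E\,W_af(W-E_a)=\E\sum_{F\not\ni a}\Lambda_{F\cup\{a\}}y^Ff(W)$, where $F$ may be empty. Taking $f$ to be an indicator yields a form of Panjer's recursion \cite{Pan} for the conditional mass function $\PP_\sigma$ of $W$:
\begin{equation}\label{eq:panjer}
\frac{\PP_\sigma(W+E_a)}{\PP_\sigma(W)}=\frac{w(1+\eps_a)}{W_a+1},\qquad
1+\eps_a:=\frac1w\sum_{F\not\ni a}\Lambda_{F\cup\{a\}}[y^F].
\end{equation}
The contribution of the hyperedge $e=a$ alone shows that $1+\eps_a\ge c_0$. By Lemma~\ref{lem:rep} and \eqref{eq:rate}, $\|\eps_a\|_{L^4}\lesssim\eta$.

The sets $F$ with $h$ nodes outside $a$ and $r$ pairs contribute $\tilde O(N^{-h/2}w^{-r/2})$ to \eqref{eq:panjer}. We discard those with $h\ge2$ and apply \eqref{eq:param} and \eqref{eq:wedge} to the others. This gives
\begin{equation}\label{eq:decomp}
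\eps_a=U_a+\Gamma_a+T_a+\tilde O(\eta/\sqrt N),
\end{equation}
where
\[
U_{ij}=f_i+f_j,\qquad \Gamma_{ij}=\sigma_i\sigma_j(g_i+g_j),\qquad
T_{ij}=\frac1{Nw^2}\sum_{k\ne i,j}c_{ijk}\hat W_{ik}\hat W_{jk}.
\]

Let $\pi$ be the posterior of $\sigma$ given $(W,G^s)$, and let $\langle\cdot\rangle$ denote its average. Let $\sigma'$ be a fresh sample from $\pi$ and put $R=\sigma\cdot\sigma'/N$. The pair $(\sigma,\sigma')$ is conditionally i.i.d.\ given the observations. For arrays $X,X^*$ of functions of $(\sigma,W)$, define the positive semidefinite form
\[
\ip{X}{X^*}=\frac wN\sum_a\E\big[\langle X_aX^*_a\rangle-\langle X_a\rangle\langle X^*_a\rangle\big].
\]
It vanishes if either argument depends on $W$ alone. Let $\cI=I(\sigma;W,G^s)/N$. The I-MMSE formula \cite{GSV} reads
\begin{equation}\label{eq:immse}
\partial_s\cI=\tfrac14(1-\E R^2).
\end{equation}

\begin{lemma}\label{lem:deriv}
Let the rates vary smoothly, and let a dot denote the derivative with respect to $\log w$ at fixed $s$. Define $\Theta$ by
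\[
1+\Theta_a=\frac1w\sum_{F\not\ni a}\frac{\dot\Lambda_{F\cup\{a\}}}{1+|F|}[y^F].
\]
If $\Theta_a=\tilde O(\eta)$, then $\dot\cI=\ip{\Theta-\frac12\eps}{\eps}+\tilde O(\eta)$.
\end{lemma}

\begin{proof}
Let $\varphi=\log\pi(\sigma)$, so that $N\cI-\E\varphi$ is the entropy of the prior. By \eqref{eq:panjer} and Bayes' rule,
\[
u_a:=y_a\varphi=\log(1+\eps_a)-\log(1+\langle\eps_a\rangle).
\]
In particular $\varphi$ has polynomial growth. So does the derivative of $\log\PP_\sigma(W)$, by Lemma~\ref{lem:rep}, and we may differentiate under the expectation. The derivative of $\varphi$ itself has posterior mean zero. Hence
\[
N\dot\cI=\sum_e\E\,\dot\nu_e\big(\varphi(W+E_e)-\varphi(W)\big)
=\sum_{F\ne\emptyset}\E\,\dot\Lambda_Fy^F\varphi
=w\sum_a\E(1+\Theta_a)u_a .
\]
In the last step we wrote $y^F\varphi=|F|^{-1}\sum_{a\in F}y^{F\setminus\{a\}}u_a$. Since $1+\eps_a\ge c_0$, Taylor's formula gives
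\[
u_a=\eps_a-\langle\eps_a\rangle+\tilde O(\eta^2),\qquad
\E u_a=-\tfrac12\E\big[\langle\eps_a^2\rangle-\langle\eps_a\rangle^2\big]+\tilde O(\eta^3).
\]
The total error in $\dot\cI$ is $\lesssim Nw\eta^3=\eta$.
\end{proof}

\subsection{Posterior covariances}\label{sec:cov}

\begin{lemma}\label{lem:cov}
The three arrays in \eqref{eq:decomp} satisfy:
\begin{enumerate}
\item[(a)] $|\ip U\Gamma|\lesssim N^{-1/2}$ and $|\ip TU|+|\ip T\Gamma|\lesssim\eta$.
\item[(b)] $\ip TT=\frac32\lambda(1-\E R^2)+\tilde O(N^{-1/4}/w)$.
\item[(c)] If $\E R^2\to0$, then $\ip\Gamma\Gamma\ge\frac12\theta^2+\zeta-\frac{v}{1+v}-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\ip X{X^*}=\frac wN\sum_a\E\,X_a(\sigma)(X_a^*(\sigma)-X_a^*(\sigma'))$. Put $Y=\eta\hat W$. The matrix Bernstein inequality \cite{Tro}, applied to $\sum_e(A_e-\nu_e)E_e$, gives
\begin{equation}\label{eq:norm}
\PP(\|Y\|>|\theta|+t)\le2N\exp(-c\min\{t^2,t/\eta\}).
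\end{equation}
With $\Delta=\operatorname{diag}(\sigma)$, we have $T=\tau_\sigma(Y)/w$, where $\tau_\sigma(Y)$ is the off-diagonal part of
\[
\kappa Y^2+\zeta(\Delta Y^2\Delta+\Delta Y\Delta Y+Y\Delta Y\Delta).
\]

(a) The $i$-th row sum of $\Gamma$ is $\sigma_i\sum_j\sigma_jg_j-2g_i$, so the first bound follows from \eqref{eq:node}. For any labelings in the two factors,
\[
\Big|\sum_aT_aU_a\Big|\le\|T\|\sqrt N\|f\|,\qquad
\Big|\sum_aT_a\Gamma_a\Big|\le\|T\|\sqrt N\|g\|.
\]
Since $\|T\|\le C\|Y\|^2/w$, the second bound follows from \eqref{eq:node} and \eqref{eq:norm}.

(b) Condition on $\sigma$, and first let $\sigma'$ be any fixed balanced labeling. Put $\Xi(Y)=\sum_a\tau_\sigma(Y)_a\tau_{\sigma'}(Y)_a$. The entries of $Y$ have means $O(1/N)$. For $r\ge2$, the joint cumulant of $Y_{a_1},\dots,Y_{a_r}$ is $\eta^r\Lambda_{\{a_1,\dots,a_r\}}$. For distinct $i,j,k,l$, the moment--cumulant formula and \eqref{eq:rate} give
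\[
\E Y_{ik}^2Y_{jk}^2=N^{-2}\big(1+\tilde O(N^{-1/2})\big),\qquad
|\E Y_{ik}Y_{jk}Y_{il}Y_{jl}|\lesssim N^{-4}.
\]
Since both labelings are balanced, it follows that
\begin{equation}\label{eq:Xi}
\E\,\Xi(Y)=\tfrac N2(\kappa^2+3\zeta^2R^2)+\tilde O(\sqrt N).
\end{equation}

We need concentration that is uniform in $\sigma'$. Let $\chi$ be smooth and compactly supported, with $\chi(x)=x$ on $[-1,1]$. With $\ell=\log N$, put $\tilde\Xi(Y)=\Xi(\ell\chi(Y/\ell))$, where $\chi$ acts on eigenvalues. By \eqref{eq:norm}, $\E\max_{\sigma'}|\Xi-\tilde\Xi|=o(1)$.

By Duhamel's formula, the $r$-th derivative of $Y\mapsto e^{\mathrm itY}$ in a symmetric direction $X$ has trace norm at most $|t|^r\|X\|_1^r$. Fourier inversion and H\"older's inequality for traces then give $|\partial_X^r\tilde\Xi|\lesssim\|X\|_1^r$ for $r=1,2$. Thus $\nabla\tilde\Xi$ has operator norm $\lesssim1$ and Frobenius norm $\lesssim\sqrt N$. Adding one copy of $e$ changes $\tilde\Xi$ by $d_e=\eta\nabla\tilde\Xi\cdot E_e$ plus an error of size $\lesssim\eta^2$. Consequently, for every configuration,
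\[
\max_e|d_e|\le b_1\lesssim N^{-1/2},\qquad \sum_e\nu_ed_e^2\le b_2\lesssim1 ,
\]
with deterministic $b_1,b_2$, and we may take $b_1=b_2/\sqrt N$. Under these two bounds, Wu's inequality for Poisson functionals \cite{Wu} states that
\[
\PP(|\tilde\Xi-\E\tilde\Xi|>t)\le2\exp\Big(-\frac t{2b_1}\log\Big(1+\frac{b_1t}{b_2}\Big)\Big).
\]
For $t=N^{3/4}$, this is at most $\exp(-cN^{9/8})$. A union bound over the labelings gives $\E\max_{\sigma'}|\Xi-\E\Xi|\lesssim N^{3/4}$. We may therefore use \eqref{eq:Xi} for the posterior sample $\sigma'$. Subtracting the result from the case $\sigma'=\sigma$ proves (b).

(c) Put $p_i=\sigma_ig_i$, and let $p',g'$ be the values at $\sigma'$. Then
\begin{equation}\label{eq:GG}
\sum_a\Gamma_a(\sigma)\Gamma_a(\sigma')=(\sigma\cdot\sigma')(p\cdot p')+(\sigma\cdot p')(p\cdot\sigma')-2g\cdot g'.
\end{equation}
The last term has expectation $O(N\eta^2)$. The expectation of each other term is at most $N(\E R^2)^{1/2}(\E\|p\|^4)^{1/2}=o(N^2\eta^2)$ in absolute value. For the second term, use
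\[
|\E(\sigma\cdot p')(p\cdot\sigma')|\le\E(\sigma\cdot p')^2=\E\,\langle\sigma\sigma^T\rangle\cdot\langle pp^T\rangle
\]
and $\|\langle\sigma\sigma^T\rangle\|_F^2=N^2\langle R^2\rangle$. Now take $\sigma'=\sigma$ in \eqref{eq:GG}. Since $\E g_i=\xi/2$, we get
\[
\ip\Gamma\Gamma\ge\tfrac12\theta^2+\eta^{-2}\Var g_1-o(1).
\]

By \eqref{eq:param}, the vector $X=\eta\sum_k(1,\sigma_1\sigma_k)\bar W_{1k}$ has covariance $\Sigma+o(1)$, where
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{pmatrix}1+\kappa&\zeta\\ \zeta&1+\zeta\end{pmatrix},\qquad \det\Sigma=(1+\kappa)(1+v).
\end{equation}
The ordinary edges ensure that $\Sigma\succeq(c_0-o(1))\Id$. Lemma~\ref{lem:rep} gives $\E g_1X=\eta\zeta(1,1)+o(\eta)$. Projecting $g_1$ onto the coordinates of $X$ yields
\[
\eta^{-2}\Var g_1\ge\zeta^2(1,1)\Sigma^{-1}(1,1)^T-o(1)=\zeta-\frac v{1+v}-o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:equiv}

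We multiply the number of layers by $t\ge1$ and adjust the ordinary edges to keep $\theta$ fixed:
\[
\nu_e^t=t\nu_e\quad(|e|\ge3),\qquad \nu_{ij}^t=t\nu_{ij}-(t-\sqrt t)w\xi\sigma_i\sigma_j\ge\tfrac12c_0tw .
\]
The parameters $(w,\xi,\kappa,\zeta,\lambda)$ become $(tw,\xi/\sqrt t,\kappa,\zeta,\lambda/t)$. In $\Theta_a-\frac12\eps_a$, the terms with $|F|\le1$ cancel exactly. The sets $F=\{ik,jk\}$, where $a=\{i,j\}$, receive the factor $\frac13-\frac12$. All other sets have at least two pairs and at least two nodes outside $a$, and contribute $\tilde O(\eta^2)$. By \eqref{eq:wedge},
\[
\Theta_a-\tfrac12\eps_a=-\tfrac16T_a+\tilde O(\eta^2),
\]
with all quantities evaluated at time $t$. Lemmas~\ref{lem:deriv} and~\ref{lem:cov} and \eqref{eq:decomp} give
\[
\frac{\partial\cI}{\partial\log t}=-\frac{\lambda}{4t}(1-\E R^2)+\tilde O\big(N^{-1/4}(tw)^{-1/2}\big).
\]
At the same time, raise the strength of the Gaussian observation to $s+\lambda-\lambda/t$. By \eqref{eq:immse} this cancels the main term. The error is integrable against $dt/t$, so $\cI$ changes by $o(1)$ over the whole interval $1\le t<\infty$.

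Finally, fix $N$ and let $t\to\infty$. Add independent uniform variables on $[0,1)$ to the entries of $W$, which loses no information. After centring and scaling, the sum of these variables and the ordinary edges converges in total variation to a nondegenerate Gaussian vector, by the Poisson local limit theorem. The independent contribution of the larger hyperedges converges weakly. Hence, for each $\sigma$, the smoothed vector $(W-tw)/\sqrt{tw}$ converges to $Y^\circ$ in total variation. As $\sigma$ takes finitely many values, the mutual information converges to $I(\sigma;Y^\circ,G^{s+\lambda})$. \qed

\subsection{The Gaussian model}\label{sec:gauss}

We first record a continuity estimate in the spirit of \cite{PW}.

\begin{lemma}\label{lem:stable}
For $r=0,1$, let $Y_r$ be Gaussian given $X$, with mean $m_r(X)$ and covariance $C_r(X)$. Suppose that all eigenvalues of $C_r$ lie in a fixed compact subset of $(0,\infty)$, and that $\E(\|m_r\|^2+\|C_r-\Id\|_F^2)\le b$. Then
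\[
|I(X;Y_1)-I(X;Y_0)|^2\le Cb\,\E\big(\|m_1-m_0\|^2+\|C_1-C_0\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Interpolate the means and covariances linearly, and let $\varphi=\log(p_r(Y\mid X)/p_r(Y))$. The derivative of the mutual information is $\E[\varphi\,\partial_r\log p_r(Y\mid X)]$. Given $X$, the second factor is centred and has variance at most $C(\|m_1-m_0\|^2+\|C_1-C_0\|_F^2)$. Also $\nabla_Y\varphi=z-\E[z\mid Y]$, where $z=m_r+(\Id-C_r^{-1})(Y-m_r)$. The Gaussian Poincar\'e inequality gives $\E\Var(\varphi\mid X)\le C\E\|z\|^2\le Cb$. The claim follows by Cauchy--Schwarz.
\end{proof}

Let $\mathsf D(Y)$ be the relative entropy of the law of $Y$ with respect to the standard Gaussian measure. We use the following case of \cite[Theorem 1.1]{CMX}.

\begin{lemma}[Chen, Mourrat and Xia]\label{lem:cmx}
Let $X_1,X_2,\dots$ be i.i.d.\ bounded vectors in $\R^k$. Fix symmetric matrices $B_1,B_2$ and $S^0\succeq0$. Let $\mathcal Y_N$ consist of $(2N)^{-1/2}X_i^TB_rX_j+Z_{ijr}$ and $(S^0)^{1/2}X_i+Z_i$, for $i,j\le N$ and $r=1,2$. With $\Psi(S)=\mathsf D(S^{1/2}X_1+Z)$,
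\[
\frac{\mathsf D(\mathcal Y_N)}N\to\sup_{Q\succeq0}\inf_{S\succeq0}\Big\{\Psi(S)+\tfrac12Q\cdot(S^0-S)+\tfrac14\sum_r\tr(B_rQB_rQ)\Big\}.
\]
\end{lemma}

The function $\Psi$ is convex and $C^1$, and $2\nabla\Psi(S)$ is the second moment matrix of the posterior mean of $X_1$ \cite{RPD}. In particular $0\preceq2\nabla\Psi\preceq\E X_1X_1^T$.

We also need an elementary fact. For any convex $C^1$ function $\Psi$ on the positive semidefinite cone, put
\[
J(Q)=\inf_{S\succeq0}\{\Psi(S)-\tfrac12Q\cdot S\},\qquad Q_S=2\nabla\Psi(S).
\]
Convexity gives $J(Q_S)=\Psi(S)-\frac12Q_S\cdot S$. If $Q$ is symmetric and $J(Q)$ is finite, then for every $\epsilon>0$ there is $S\succeq0$ with
\begin{equation}\label{eq:env}
Q_S\succeq Q-\epsilon\Id,\qquad J(Q_S)\ge J(Q).
\end{equation}
Indeed, $\Psi(S)-\frac12(Q-\epsilon\Id)\cdot S$ is coercive. At a minimizer, $Q_S-Q+\epsilon\Id$ is positive semidefinite and orthogonal to $S$. Thus $J(Q_S)=J(Q-\epsilon\Id)\ge J(Q)$.

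Lemma~\ref{lem:cmx} extends to vectors with finite fourth moments. To see this, truncate $X_i$ with $L^4$ error $\epsilon$. For a signal $m$ in standard noise, $\mathsf D(m+Z)=\frac12\E\|m\|^2-I(m;m+Z)$. Lemma~\ref{lem:stable} therefore shows that $\mathsf D(\mathcal Y_N)/N$ changes by $O(\epsilon)$, and that $\Psi(S)$ changes by $O(\epsilon\tr S)$. So each of the two versions of $J$, evaluated at $Q$, is bounded by the other at $Q-C\epsilon\Id$. The remaining terms of the formula are increasing and locally Lipschitz in $Q\succeq0$. By \eqref{eq:env} and the boundedness of $Q_S$, the supremum also changes by $O(\epsilon)$.

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
By Theorem~\ref{thm:gauss}, it suffices to compute $I(\sigma;Y^\circ,G^\lambda)$ for arbitrary $\lambda\ge0$. Let $(\alpha_i,\beta_i)$ be i.i.d.\ centred Gaussian vectors, independent of $\sigma$, whose covariance is the limit of $\Sigma-\Id$. This matrix is positive semidefinite because $\kappa\ge\zeta\ge0$. Define
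\[
(L\alpha)_{ij}=\frac{\alpha_i+\alpha_j}{\sqrt N},\qquad
\Omega_{ij}=\frac{\sigma_i\sigma_j(\theta+\beta_i+\beta_j)}{\sqrt N}.
\]
We make three replacements. By Lemma~\ref{lem:stable} with $b=O(N)$, each changes the mutual information by $o(N)$.

First, replace $Y^\circ$ by $L\alpha+\Omega+Z$. Given $\sigma$, the covariance of the entries $ij$ and $ik$ of the latter is $(c_{ijk}+o(1))/N$. The variances of the two vectors differ by $O(1/N)$, and their covariances for disjoint pairs differ by $O(N^{-2})$. So the squared Frobenius distance of the covariance matrices is $o(N)$, as is the squared distance of the means.

Second, replace $L\alpha+\Omega+Z$ by the two observations $\Omega+Z$ and $\alpha+Z$. Since $L^TL=((N-2)\Id+\mathbf1\mathbf1^T)/N$, the isometry $L_0=L(L^TL)^{-1/2}$ satisfies $\|L-L_0\|_F=O(1)$. Balance of $\sigma$ gives $\E\|L_0^T\Omega\|^2=O(1)$. Append $N$ coordinates of pure noise, and apply the orthogonal map that exchanges them with the range of $L_0$. The signal becomes $(\Omega,\alpha)$ up to mean square error $O(1)$. Given $\sigma$, both signals are affine in $(\alpha,\beta)$ with bounded operator norms. Their conditional means and covariances therefore differ by $O(1)$.

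Third, replace $\sigma$ by i.i.d.\ uniform signs. The two priors can be coupled with expected Hamming distance $O(\sqrt N)$, and the signal then changes by $O(\sqrt N)$ in mean square. Here we take $X$ in Lemma~\ref{lem:stable} to be the coupled pair.

Let $\mathcal Y=(\Omega+Z,\alpha+Z,G^\lambda)$ be the resulting observation. Then $I(\sigma;\mathcal Y)=\E\,\mathsf D(\mathcal Y\mid\sigma)-\mathsf D(\mathcal Y)$. The formula for Gaussian relative entropy and \eqref{eq:Sigma} give
\[
\frac{\E\,\mathsf D(\mathcal Y\mid\sigma)}N\to\frac{\theta^2+\lambda}4+\frac{\kappa+\zeta-\log\det\Sigma}2=\cI_0+\psi_0,\qquad
\psi_0=\frac{\kappa-\log(1+\kappa)}2 .
\]
For $\mathsf D(\mathcal Y)$, apply Lemma~\ref{lem:cmx} with
\[
X_i=(\sigma_i,\sigma_i\beta_i,\alpha_i),\quad B_1=B\oplus0,\quad B_2=\operatorname{diag}(\sqrt\lambda,0,0),\quad S^0=\operatorname{diag}(0,0,1).
\]
After symmetrization, $\mathcal Y_N$ differs from $\mathcal Y$ only by pure noise and by diagonal entries, which contribute $O(1)$.

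It remains to identify the limit as $\psi_0+\Phi$. Given $\alpha_1+Z$, the variable $\beta_1$ has law $\mathcal N(\mu,v)$, where $\mu\sim\mathcal N(0,\rho)$. Given $\mu$ and $\sigma_1$, the vector $S^{1/2}(\sigma_1,\sigma_1\beta_1)^T+Z$ is Gaussian, with relative entropy $\frac12(\gamma_0+vS_{22}-\log(1+vS_{22}))$. Given $\mu$, it is a Gaussian channel for $\sigma_1$ with signal-to-noise ratio $\gamma$, whose mutual information is $\gamma-\E_Z\log\cosh(\gamma+\sqrt\gamma Z)$. Hence $\Psi(S\oplus1)=\psi_0+\psi(S)$.

Restricting the infimum in Lemma~\ref{lem:cmx} to matrices $S\oplus1$ bounds the limit above by $\psi_0+\Phi$. From now on, let $J$ and $Q_S$ refer to $\psi$. Choosing $2\nabla\Psi(S\oplus1)$ in the supremum bounds the limit below by $\psi_0+J(Q_S)+\cH(Q_S)$. Since $\cH$ is increasing on the cone, \eqref{eq:env} shows that the supremum of this bound over $S$ is $\psi_0+\Phi$.
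\end{proof}

\subsection{Positivity of $\Phi$}\label{sec:pos}

\begin{lemma}\label{lem:pos}
Let $\zeta\ge0$. Then $\Phi>0$ if $K>1$, and $\Phi=0$ if $K\le1$.
\end{lemma}

\begin{proof}
On symmetric $2\times2$ matrices, define
\[
\cB Q=BQB+\operatorname{diag}(\lambda Q_{11},0),\qquad
\cC S=\E\,C_\mu SC_\mu,\qquad
C_\mu=\begin{pmatrix}1&\mu\\ \mu&\mu^2+v\end{pmatrix}.
\]
Both maps are self-adjoint and preserve the positive semidefinite cone. The operator $\cC$ is positive semidefinite because $C_\mu\succeq0$, and $\cH(Q)=\frac14Q\cdot\cB Q$. Let $r$ be the spectral radius of $\cC\cB$.

Put $j(\gamma)=\E\log\cosh(\gamma+\sqrt\gamma Z)-\gamma/2$. Then $j(0)=j'(0)=0$, and $2j''$ is the expected squared posterior variance in the binary Gaussian channel. Hence $j''\le j''(0)=\frac12$. With $x=vS_{22}\ge0$, we obtain
\begin{equation}\label{eq:quad}
\begin{aligned}
\psi(S)&=\E\Big[\frac{x-\log(1+x)}2+\frac{v(S_{12}+\mu S_{22})^2}{2(1+x)}+j(\gamma)\Big]\\
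&\le\tfrac14\E\big[x^2+2v(S_{12}+\mu S_{22})^2+\gamma_0^2\big]=\tfrac14S\cdot\cC S .
\end{aligned}
\end{equation}
The last expression is also the second-order Taylor polynomial of $\psi$ at zero.

Suppose that $r>1$. By the Perron--Frobenius theorem for cones, $\cC\cB Q=rQ$ for some nonzero $Q\succeq0$. Let $S=\cB Q$. Then $\cC S=rQ\ne0$, so $S\cdot\cC S>0$. As $\epsilon\to0$,
\[
\Phi\ge J(Q_{\epsilon S})+\cH(Q_{\epsilon S})=\tfrac14\epsilon^2(r-1)\,S\cdot\cC S+o(\epsilon^2),
\]
and so $\Phi>0$.

Suppose that $r\le1$. Let $J_2\ge J$ be defined from the quadratic function in \eqref{eq:quad}, and let $Q\succeq0$ have $J_2(Q)$ finite. By \eqref{eq:env} there is $S$ with $\cC S\succeq Q-\epsilon\Id$ and $\frac14S\cdot\cC S\le-J_2(Q)$. In particular $\cC S$ stays bounded as $\epsilon\to0$. The self-adjoint operator $\cC^{1/2}\cB\cC^{1/2}$ has spectral radius $r$, so
\[
\cH(Q)\le\cH(\cC S)+O(\epsilon)\le\tfrac14S\cdot\cC S+O(\epsilon)\le-J_2(Q)+O(\epsilon).
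\]
Thus $\Phi\le0$. The choice $Q=0$ gives $\Phi\ge0$.

We finally show that $r>1$ exactly when $K>1$. Put $b=\zeta+\rho$. In the coordinates $(Q_{11},Q_{12},Q_{22})$, the matrix of $\cC\cB$ is
\[
\begin{pmatrix}
\theta^2+\lambda+\rho&2\theta&1\\
b\theta&b&0\\
\rho(\theta^2+\lambda)+\zeta^2+2\rho^2&2\rho\theta&\rho
\end{pmatrix}.
\]
Changing the sign of $Q_{12}$ if needed, we may assume $\theta\ge0$, so that all entries are nonnegative. If $b\ge1$, the first and third coordinates give $r\ge\rho+\sqrt{\zeta^2+2\rho^2}>1$. If $b<1$, the lower right $2\times2$ block has spectral radius $b<1$. Then $r>1$ exactly when the Schur complement of the corresponding block in $\Id-\cC\cB$ is negative. This complement equals $(1-K)/(1-\rho)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:neg}}\label{sec:proof}

The quantity $\E R^2=N^{-2}\E\|\langle\sigma\sigma^T\rangle\|_F^2$ can only decrease when the observation is degraded. At $s=0$, a posterior sample has $\E|R|\ge\E R^2$. Every estimate satisfies $\E(\hat\sigma\cdot\sigma/N)^2\le(\E R^2)^{1/2}$, by Cauchy--Schwarz. So it suffices to decide whether $\E R^2$ tends to zero.

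\paragraph{The case $K<1$.}
Choose $s>0$ with $K+s<1$. By Theorem~\ref{thm:mi} and Lemma~\ref{lem:pos}, the observation $G^s$ increases $\cI$ by $s/4+o(1)$. By \eqref{eq:immse}, the integral of $\E R^2$ over $[0,s]$ tends to zero. Since $\E R^2$ is increasing in $s$, it tends to zero at $s=0$.

\paragraph{The case $K>1$.}
Take $s=0$, and suppose that $\E R^2\to0$ along a subsequence. Fix a small $u_0>0$. For $0\le u\le u_0$, add to the hypergraph independent Poisson edges with rate $2uw$ and triples with rate $(u_0-u)w/(N-2)$. This can be done from $W$ without knowing $\sigma$. Hence $\E R^2\to0$ uniformly along this path. We choose $u_0$ so small that $K>1$ still holds at $u=0$.

Along the path the mean entry grows from $(1+u_0)w$ to $(1+2u_0)w$. In terms of the current parameters, $w\xi$ and $w\zeta$ are constant, and $w(1+\kappa)$ is constant up to a factor $1+O(1/N)$. In the limit, $\theta^2,\zeta,\rho,v$ are therefore proportional to $w^{-1}$, and $\lambda$ is proportional to $w^{-3}$.

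In Lemma~\ref{lem:deriv} we have $\dot\Lambda_{ij}=w$, $\dot\Lambda_{ijk}=-w/(N-2)$, and $\dot\Lambda_V=0$ for $|V|\ge4$. By Lemma~\ref{lem:replace},
\begin{align*}
\Theta_{ij}&=-\frac1{N-2}\sum_{k\ne i,j}\Big(\tfrac12[y_{ik}+y_{jk}]+\tfrac13[y_{ik}y_{jk}]\Big)\\
&=\tfrac12U_{ij}+(\text{a function of }W)+\tilde O(\eta/\sqrt N).
\end{align*}
The term $U$ thus cancels in $\Theta-\frac12\eps$. Lemmas~\ref{lem:deriv} and~\ref{lem:cov} give
\begin{align*}
\dot\cI&=-\tfrac12\ip\Gamma\Gamma-\tfrac12\ip TT+o(1)\\
&\le-\frac{\theta^2+3\lambda}4-\frac12\Big(\zeta-\frac v{1+v}\Big)+o(1)=\dot\cI_0+o(1).
\end{align*}
Integrating, and applying Theorem~\ref{thm:mi} at both ends, we get $\Phi_{\rm end}\ge\Phi_{\rm start}$.

On the other hand, let $t=(1+u_0)/(1+2u_0)<1$. Rescaling the second coordinate by $\sqrt t$ shows that $\Phi_{\rm end}$ is given by the formula for $\Phi_{\rm start}$ with $\cH$ replaced by
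\[
\tfrac t4\tr(BQBQ)+\tfrac{t^3}4\lambda Q_{11}^2\le t\cH(Q).
\]
Since $J\le0$, this gives $\Phi_{\rm end}\le t\Phi_{\rm start}$. But $\Phi_{\rm start}>0$ by Lemma~\ref{lem:pos}, a contradiction. This proves Theorem~\ref{thm:main}. \qed

\paragraph{Proof of Proposition~\ref{prop:neg}.}
Suppose again that $\E R^2\to0$ along a subsequence. Add independent edges only, raising the mean entry to $w/t$ for $0<t\le1$. Then $\Theta=0$, and $\zeta$ becomes $t\zeta$. The corresponding $v$ lies in $(-1,t\zeta]$. Lemmas~\ref{lem:deriv} and~\ref{lem:cov} give
\[
\dot\cI\le-\tfrac12\ip\Gamma\Gamma+o(1)\le-\frac{t^2\zeta^2}{2(1+t\zeta)}+o(1).
\]
Integrate against $dt/t$ over $[t_0,1]$, and let $N\to\infty$ and then $t_0\to0$. Since $0\le\cI\le\log2$, we obtain $\zeta-\log(1+\zeta)\le\log4$, contrary to the hypothesis. \qed

\section{Conclusions}\label{sec:concl}

With many layers, the aggregate similarity matrix reveals communities through its mean, its covariance and its triangles. We showed that these sources account for all of its mutual information to leading order. For $\zeta\ge0$ they combine into the explicit threshold $K=1$. The following questions are not settled here.
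\begin{itemize}
\item Our estimate is a posterior sample. We do not know whether a polynomial-time method succeeds whenever $K>1$, and we have not treated $K=1$.
\item For $\zeta<0$ the Gaussian equivalence holds, but the Gaussian model is no longer a spiked matrix. Its threshold is open, and Proposition~\ref{prop:neg} shows that it is not always given by \eqref{eq:K}.
\item The proofs use Poisson multiplicities and a positive fraction of ordinary edges. Bernoulli layers, and models without graph layers, require further arguments.
\item Unequal community sizes and more than two communities remain to be studied.
\end{itemize}

\end{document}
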